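# Strict-Saddle Landscapes and a Sharp Width Threshold in Low-Rank Sum-of-Squares Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization landscape of learning a positive semidefinite $m\times m$ matrix function as a sum of $k$ squares of trigonometric polynomials of degree $d$. For $m=1$, two squares are known to exclude spurious second-order critical points. Whether such guarantees hold with polynomial tolerances, at a width independent of $d$, has remained open. We show that on uniformly positive definite models the exact threshold is $k=2m+1$. From this width on, approximate second-order critical points are approximately optimal, with a loss polynomial in $d$. At every width from $m+1$ to $2m$, a well-conditioned least-squares problem has a critical point with constant error and at most exponentially small negative curvature. A small barrier, or a path of intermediate targets, removes the definiteness requirement and yields worst-case polynomial bounds for local search.

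## 1 Introduction

Many learning problems ask for a function whose values are nonnegative numbers or positive semidefinite matrices. Examples are densities and covariances that vary with a covariate [11, 14]. A standard way to enforce the constraint is to write the function as a sum of squares and to train the squares.

We consider one periodic covariate $\theta$. Let $L(\theta)$ be an $m\times k$ matrix of real trigonometric polynomials of degree at most $d$, and let $\phi$ be a smooth convex loss. We study
$$f(L):=\phi(LL^T).$$
This is a Burer–Monteiro factorization [6] of width $k$. It is also the training objective of a network with $k$ quadratic neurons, since
$$x^TL(\theta)L(\theta)^Tx=\sum_{j=1}^k\langle w_j,\,x\otimes b(\theta)\rangle^2,$$
where $b(\theta)$ lists the $2d+1$ Fourier features and $w_j$ lists the coefficients of column $j$.

For $m=1$ and a squared loss, Legat, Yuan and Parrilo [13] proved that every second-order critical point is globally optimal once $k\ge2$, whatever the degree. Their theorem concerns exact critical points, whereas an algorithm stops at an approximate one. To bound the running time, one needs to know that polynomially small gradient and negative curvature force a small error. This is the quantitative strict-saddle property. The general results of this kind [2, 7] perturb the problem randomly, and here they need a width of order at least $m\sqrt d$.

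**A motivating example.** Let $m=1$ and $k=2$, and let $L$ be a Fourier truncation of
$$u(\theta)=(\cos\psi(\theta),\ \sin\psi(\theta)),\qquad \psi(\theta)=\tfrac12\arg(2+e^{i\theta}).$$
Section 3.2 constructs a target with values in $[1/2,2]$ for which $L$ is a critical point of the $L^2$ loss. The loss at $L$ is at least an absolute constant. By [13], the Hessian has a negative eigenvalue. However, that eigenvalue has size at most $e^{-cd}$, so $L$ passes every second-order test of polynomial precision.

The example raises the question studied in this paper: *is there a width, independent of the degree, at which approximate second-order critical points are approximately optimal with polynomial tolerances, and what is the smallest such width?*

Our approach starts from an observation of Agyei-Kodie, Huang, Li and Liang [1] on low-tubal-rank tensors. A factorization with no redundant column can still be overparameterized on individual Fourier slices. The inactive coordinates of those slices govern the local geometry, even when the loss couples all the slices.

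In our problem the slices are the matrices $L(\theta)$. Each has $k-m$ inactive directions, although the $k$ columns of $L$ are typically independent as functions. We show that, at an approximate second-order critical point, these directions force an analytic $k\times k$ matrix function to have an approximate eigenvalue of multiplicity $k-m$. This eigenvalue encodes the gradient of $\phi$.

If the inactive directions are a strict majority, the eigenvalue is nearly analytic, and the gradient must be small. Otherwise the eigenvalue can have branch points, which produces the example above. The threshold is therefore $k-m>m$.

### 1.1 Related work

**Low-rank sums of squares.** The closest results are [13] and the work of Blekherman, Sinn, Velasco and Zhang [4]. The latter treats varieties of minimal degree, including matrix polynomials. It finds spurious local minima on the boundary of the cone and proposes a restricted path algorithm to avoid the boundary. Both papers analyze exact critical points by algebraic methods. We treat approximate critical points and prove a polynomial bound for a version of the restricted path scheme.

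**Guarantees for factorized optimization.** A second-order critical point with linearly dependent columns is globally optimal [5, 6]. For generic problems, such dependence is forced once $k(k+1)/2$ exceeds the number of constraints [5]. Du and Lee [8] use this principle for quadratic networks. Smoothed versions for approximate critical points appear in [2], and Cifuentes and Moitra [7] obtain polynomial running times. Matching a target in our setting takes $(4d+1)m(m+1)/2$ constraints, which explains the width $m\sqrt d$ above.

Smaller widths suffice under restricted isometry [10] or strong convexity in the Gram matrix [20]. Neither applies here, because distinct Gram matrices of rank at most two can represent the same function. Wu [19] obtains size-independent widths for unit-diagonal programs of bounded rank-width, for non-flat second-order critical points.

**Hidden overparameterization and analytic tools.** We take from [1] the idea of testing the landscape with rank-one perturbations along slice-wise inactive coordinates. No theorem of [1] is used. In that paper each slice can be perturbed separately, whereas our degree constraint forbids this.

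Our eigenvalue lemma draws on two classical ideas. One is the maximum principle for spectra [17]. The other is the control of an error by the Laplacian of a bounded subharmonic function, familiar from Wolff's proof of the corona theorem [9].

### 1.2 Main contributions

(i) For $k\ge2m+1$, we prove a strict-saddle estimate at every uniformly positive definite point. Its constant is polynomial in the degree, the width and the conditioning. Its exponent does not depend on the degree, and is at least $1/6$ when $k\ge4m$. No genericity or isometry assumption is needed.

(ii) For every $m$ and every $m+1\le k\le2m$, we construct exponentially flat nonglobal critical points. Thus $2m+1$ is the exact threshold for (i). In particular, the width-two theorem of [13] has no version with polynomial tolerances.

(iii) We show that local search at width $4m$ minimizes any smooth convex loss over the whole positive semidefinite cone in polynomially many steps. For fixed $m$, width $2m+1$ suffices.

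### 1.3 Organization

Section 2 fixes the notation and describes the geometry of a single slice. Section 3 proves the strict-saddle estimate and then its sharpness. Section 4 derives the algorithmic consequences, and Section 5 concludes.

## 2 Preliminaries and Problem Setup

### 2.1 Notation and trigonometric polynomials

Write $z=e^{i\theta}$, and let $\int$ denote the average over $\theta\in[0,2\pi)$. For a matrix, $|\cdot|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\sigma_j$ is the $j$-th largest singular value. The transpose $^T$ never involves conjugation. For a matrix function, put
$$\|F\|^2=\int|F|^2,\qquad \|F\|_\infty=\max_\theta|F(\theta)|,\qquad \widehat F(n)=\int z^{-n}F.$$

We call $n$ a *mode* of $F$ if $\widehat F(n)\ne0$. The projections $P_d$ and $P_{>d}$ keep the modes $|n|\le d$ and $n>d$, respectively. If $F$ has degree at most $D$, then
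$$\|F\|_\infty\le\sqrt{2D+1}\,\|F\|,\qquad \|F'\|\le D\|F\|.\tag{1}$$
Hence any projection onto a set of modes increases $\|F\|_\infty$ by a factor of at most $\sqrt{2D+1}$.

Let $\mathcal T_d$ be the space of real trigonometric polynomials of degree at most $d$, where $d\ge1$. Let $\mathcal S$ be the space of symmetric matrices in $\mathcal T_{2d}^{m\times m}$. Let $\mathcal S_+$ be the cone of those that are positive semidefinite for every $\theta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use two factorization results.

* **(F1)** A Hermitian matrix trigonometric polynomial of degree at most $2d$ that is positive semidefinite on the circle equals $FF^*$, where $F$ is a square matrix polynomial in $z$ of degree at most $2d$ [16]. If it is real, splitting $z^{-d}F$ into real and imaginary parts writes it as a sum of terms $hh^T$, with the entries of $h$ in $\mathcal T_d$.
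* **(F2)** Every element of $\mathcal S_+$ equals $LL^T$ for some $L\in\mathcal T_d^{m\times(m+1)}$. This is the matrix polynomial theorem of [3] after the substitution $t=\tan(\theta/2)$.

### 2.2 The factorized objective

Let $\phi$ be twice continuously differentiable on an open convex subset of $\mathcal S$, and let $f(L)=\phi(LL^T)$ for $L\in\mathcal T_d^{m\times k}$. Gradients refer to the $L^2$ inner product. At a given $L$, write
$$Q=LL^T,\qquad G=\nabla\phi(Q)\in\mathcal S,\qquad JH=HL^T+LH^T.$$
Then
$$\nabla f(L)=2P_d(GL),\qquad D^2f(L)[H,H]=2\langle GH,H\rangle+D^2\phi(Q)[JH,JH].\tag{2}$$

**Definition 1.** The point $L$ is *$\epsilon$-critical* if $\|\nabla f(L)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(L))\ge-\epsilon$.

**Definition 2.** Let $\kappa\ge2$. The point $L$ is *$\kappa$-regular* if
$$\kappa^{-1}I\preceq Q(\theta)\preceq\kappa I\ \text{ for all }\theta,\qquad \|\nabla\phi(Q)\|\le\kappa,\qquad \nabla^2\phi(Q)\preceq\kappa I.$$

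### 2.3 Slice geometry

Let $L$ be $\kappa$-regular, and fix $\theta$. The map
$$J_\theta H=HL(\theta)^T+L(\theta)H^T$$
sends $\mathbb R^{m\times k}$ to the symmetric matrices. Its adjoint satisfies
$$|J_\theta^*Z|=2|ZL(\theta)|\ge2\kappa^{-1/2}|Z|.$$
Thus $J_\theta$ is onto, and its pseudoinverse $J_\theta^+$ has operator norm at most $\sqrt\kappa$. Let $\Pi_\theta$ be the orthogonal projection onto $\ker J_\theta$.

For every skew-symmetric $\Omega\in\mathbb R^{k\times k}$, the matrix $L(\theta)\Omega$ lies in $\ker J_\theta$. Let $\mathcal B$ be an orthonormal basis of the skew-symmetric matrices. For every positive semidefinite operator $M$ on $\mathbb R^{m\times k}$,
$$\operatorname{tr}(M\Pi_\theta)\le2\kappa\sum_{\Omega\in\mathcal B}\langle L(\theta)\Omega,\,M[L(\theta)\Omega]\rangle,\qquad \sum_{\Omega\in\mathcal B}\Omega\Omega^T=\frac{k-1}2I.\tag{3}$$

Indeed, neither sum depends on the basis. Take a singular value decomposition $L(\theta)=\sum_{a\le m}s_ax_ay_a^T$, and extend the $y_a$ to an orthonormal basis of $\mathbb R^k$. Use the basis
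$$\Omega_{ab}=(y_ay_b^T-y_by_a^T)/\sqrt2,\qquad a<b.$$
The identity in (3) is then immediate. The matrices $L(\theta)\Omega_{ab}$ with $a\le m$ are mutually orthogonal and have squared norm at least $1/(2\kappa)$. Their number is $mk-m(m+1)/2=\dim\ker J_\theta$, which proves the inequality.

We call $\ker L(\theta)\subset\mathbb R^k$ the *inactive space* of the slice. It has dimension $k-m$.

## 3 Main Results

### 3.1 A Strict-Saddle Estimate from Width $2m+1$

**Theorem 3.** *Let $k\ge2m+1$, $\alpha=1-2m/k$ and $0<\epsilon\le1$. If $L$ is $\kappa$-regular and $\epsilon$-critical, then*
$$\|\nabla\phi(LL^T)\|\le(\kappa kd)^C\epsilon^{\alpha/3}.$$
*Consequently, if $\phi$ is convex, then every $Q'$ in its domain satisfies*
$$\phi(LL^T)-\phi(Q')\le(\kappa kd)^C\epsilon^{\alpha/3}\,\|LL^T-Q'\|.$$

The proof has three steps. We first represent the Hessian slice by slice. We then identify the gradient of $\phi$ with a repeated eigenvalue on the inactive spaces. Finally, we prove a mean value property for such eigenvalues.

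Throughout this subsection, $L$ satisfies the hypotheses of Theorem 3. We write $a\lesssim b$ for $a\le(\kappa kd)^Cb$. The operator $H\mapsto G(\theta)H$ on $\mathbb R^{m\times k}$ is denoted by $\mathbf G(\theta)$.

#### 3.1.1 A slice-wise representation of the Hessian

**Lemma 4.** *There is a trigonometric polynomial $X$ of degree at most $6d$, whose values are real linear operators on $\mathbb R^{m\times k}$, such that*
$$\|X\|_\infty\lesssim1,\qquad \|P_{2d}X-2\mathbf G\|_\infty\lesssim\sqrt\epsilon,$$
*and $X(\theta)[L(\theta)\Omega]=0$ for every $\theta$ and every skew-symmetric $\Omega$.*

*Proof.* Set
$$W(\theta)=2\mathbf G(\theta)+\kappa J_\theta^*J_\theta+\epsilon I.$$
By (2), $\int\langle H,W[H]\rangle\ge0$ for all $H\in\mathcal T_d^{m\times k}$. By (F1), the functional $R\mapsto\int\operatorname{tr}(WR)$ is therefore nonnegative on all real, pointwise positive semidefinite $mk\times mk$ trigonometric polynomials $R$ of degree at most $2d$.

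The functionals $R\mapsto v^TR(\theta)v$ with $|v|=1$ form a compact set, and each takes the value $1$ at $R=I$. Their conic hull is thus closed. By the bipolar theorem it contains our functional. Hence there are finitely many points $\theta_j$ and operators $M_j\succeq0$ with
$$\int pW=\sum_jp(\theta_j)M_j\qquad\text{for all }p\in\mathcal T_{2d}.\tag{4}$$
Taking $p=1$ gives $\sum_j\operatorname{tr}M_j\lesssim1$.

Since $J(L\Omega)=0$, equations (2)–(4) give
$$\sum_j\operatorname{tr}(M_j\Pi_{\theta_j})\le2\kappa\sum_{\Omega\in\mathcal B}\int\langle L\Omega,W[L\Omega]\rangle=\kappa(k-1)\big(\langle\nabla f(L),L\rangle+\epsilon\|L\|^2\big)\lesssim\epsilon.$$
Put $Y_j=(J_{\theta_j}^+)^*M_jJ_{\theta_j}^+$. Then $\sum_j\|Y_j\|_{\rm op}\lesssim1$ and
$$J_{\theta_j}^*Y_jJ_{\theta_j}=(I-\Pi_{\theta_j})M_j(I-\Pi_{\theta_j}).$$
By Cauchy–Schwarz,
$$\sum_j\|M_j-J_{\theta_j}^*Y_jJ_{\theta_j}\|_{\rm op}\le2\sum_j\sqrt{\operatorname{tr}M_j\cdot\operatorname{tr}(M_j\Pi_{\theta_j})}\lesssim\sqrt\epsilon.\tag{5}$$

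Let $\mathcal D(\theta)=\sum_{|n|\le4d}z^n$ be the Dirichlet kernel, and define
$$X(\theta)=J_\theta^*\Big(\sum_j\mathcal D(\theta-\theta_j)Y_j-\kappa I\Big)J_\theta.$$
The degree bound, the norm bound and the identity $X[L\Omega]=0$ follow directly.

For $p\in\mathcal T_{2d}$, the function $\theta\mapsto p(\theta)J_\theta^*Y_jJ_\theta$ has degree at most $4d$, so the Dirichlet kernel reproduces it. Therefore
$$\int pX=\sum_jp(\theta_j)J_{\theta_j}^*Y_jJ_{\theta_j}-\kappa\int pJ_\theta^*J_\theta.$$
By (4) and (5), this differs from $2\int p\,\mathbf G$ by $\lesssim\sqrt\epsilon\,\|p\|_\infty$. Taking $p=\cos n\theta$ and $p=\sin n\theta$ for $0\le n\le2d$ completes the proof. ∎

#### 3.1.2 The eigenvalue on the inactive spaces

Define
$$X_+=P_{>2d}X,\qquad B=P_{>d}(GL),\qquad \Gamma=BL^+,\qquad\text{where }L^+=L^TQ^{-1}.$$
The function $\Gamma$ is continuous, with values in $\mathbb C^{m\times m}$. The functions $X_+$, $B$ and $\Gamma$ have supremum norm $\lesssim1$.

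**Lemma 5.** *We have $\|G-\Gamma-\overline\Gamma\|_\infty\lesssim\epsilon$. Moreover, for every $\theta$ and all real unit vectors $v\in\mathbb R^m$ and $N\in\ker L(\theta)$,*
$$\big|X_+(\theta)[vN^T]+2\Gamma(\theta)vN^T\big|\lesssim\sqrt\epsilon.\tag{6}$$

*Proof.* By (2), $GL=B+\overline B+\frac12\nabla f(L)$. Multiplying on the right by $L^+$ proves the first claim.

Let $\Omega$ be a constant skew-symmetric matrix. Since $X=X_++\overline{X_+}+P_{2d}X$, Lemma 4 gives
$$\big\|X_+[L\Omega]+\overline{X_+}[L\Omega]+2GL\Omega\big\|_\infty\lesssim\sqrt\epsilon\,|\Omega|.$$
The first term has only modes greater than $d$, and the second has only modes less than $-d$. The whole expression has degree at most $7d$. Applying $P_{>d}$ gives
$$\big|X_+(\theta)[L(\theta)\Omega]+2B(\theta)\Omega\big|\lesssim\sqrt\epsilon\,|\Omega|.\tag{7}$$
This holds for every pair $(\theta,\Omega)$, so we may now fix $\theta$ and let $\Omega$ depend on it.

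Since $k-m\ge2$, there is a unit vector $N'\in\ker L(\theta)$ orthogonal to $N$. The choice $\Omega=NN'^T-N'N^T$ has $L\Omega=0$ and $\Omega N'=N$. Thus (7) gives $|BN|\lesssim\sqrt\epsilon$.

Next take $\Omega=L^+vN^T-N(L^+v)^T$. Then
$$L\Omega=vN^T,\qquad B\Omega=\Gamma vN^T-BN(L^+v)^T.$$
Substituting into (7) proves (6). ∎

#### 3.1.3 A mean value property for a majority eigenvalue

The next lemma is independent of the optimization problem. Its bound does not depend on the degree of $A$.

**Lemma 6.** *Let $k\ge2m+1$, $\alpha=1-2m/k$ and $0<\delta\le1$. Let $A(z)$ be a complex $k\times k$ matrix polynomial with $A(0)=0$, and let $\gamma$ be continuous on the unit circle. Suppose that on the circle*
$$\|A\|_{\rm op}\le\tfrac12,\qquad|\gamma|\le\tfrac12,\qquad\sigma_{m+1}(A-\gamma I)\le\delta.$$
*Then $\left|\int\gamma\right|\le Ck^6\delta^{2\alpha/3}$.*

*Proof.* Put $\eta=2\delta^\alpha$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $A(z)$, counted with multiplicity. Call an eigenvalue a *center* if more than $k/2$ eigenvalues, itself included, lie within distance $\eta$ of it.

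*Step 1: a center exists at every point of the closed disc.* For a permutation $\pi$, set
$$F_\pi=\prod_{i=1}^k(\lambda_i-\lambda_{\pi(i)}).$$
At a point of the circle, order the eigenvalues so that $r_i=|\lambda_i-\gamma|$ is nonincreasing. Weyl's inequality [12, Theorem 3.3.2] bounds the product of the $j$ largest eigenvalue moduli of a matrix by the product of its $j$ largest singular values. Applied to $A-\gamma I$, it gives
$$r_1\cdots r_j\le\delta^{j-m}\qquad(m\le j\le k).\tag{8}$$
Now $|\lambda_i-\lambda_{\pi(i)}|\le2r_{\min(i,\pi(i))}$, and each index occurs as $\min(i,\pi(i))$ at most twice. Hence, on the circle,
$$|F_\pi|\le2^k(r_1\cdots r_{\lceil k/2\rceil})(r_1\cdots r_{\lfloor k/2\rfloor})\le2^k\delta^{k-2m}=\eta^k.$$

For each integer $p\ge1$, the sum $\sum_\pi F_\pi^p$ is a symmetric polynomial in the eigenvalues, and hence a polynomial in $z$. By the maximum principle, its modulus is at most $k!\,\eta^{kp}$ on the disc. Computing the radius of convergence of $\sum_\pi(1-tF_\pi)^{-1}$ at $t=0$ shows that
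$$\max_\pi|F_\pi|=\limsup_{p\to\infty}\Big|\sum_\pi F_\pi^p\Big|^{1/p}\le\eta^k\tag{9}$$
throughout the disc.

Suppose that some point has no center. The bipartite graph joining $i$ to $j$ when $|\lambda_i-\lambda_j|>\eta$ then has all degrees at least $k/2$. By Hall's theorem it has a perfect matching. The corresponding permutation contradicts (9).

We also record that, on the circle, every center $\lambda_*$ satisfies
$$|\lambda_*-\gamma|\le2\eta.\tag{10}$$
Indeed, let $h=\lfloor k/2\rfloor+1$. Some eigenvalue within $\eta$ of $\lambda_*$ has index at least $h$, and (8) gives $r_h\le\delta^{1-m/h}\le\delta^\alpha$.

*Step 2: a smooth substitute for the center.* Fix a smooth function $\chi:\mathbb C\to[0,1]$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. For $x\in\mathbb C^k$, put
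$$w_i(x)=\omega\Big(\sum_j\chi(x_i-x_j)-\frac k2\Big),\qquad\Theta(x)=\frac{\sum_iw_i(x)x_i}{\sum_iw_i(x)}.$$
Where it is defined, $\Theta$ is smooth and symmetric, and $\Theta(x+t\mathbf 1)=\Theta(x)+t$. Set
$$\Phi(z)=\eta\,\Theta(\lambda(z)/\eta).$$
A center has weight $1$, so the denominator is at least $1$. Thus $\Phi$ is continuous on the closed disc, and $\Phi(0)=0$.

Fix a point and a center $\lambda_*$ there. If $|\lambda_i-\lambda_*|>3\eta$, then more than $k/2$ eigenvalues are at distance greater than $2\eta$ from $\lambda_i$. So $w_i$ vanishes in a neighborhood of $\lambda/\eta$. It follows that
$$|\Phi-\lambda_*|\le3\eta.\tag{11}$$
It also follows that $\Theta$ is locally independent of each coordinate $j$ with $|\lambda_j-\lambda_*|>5\eta$. Such an eigenvalue has weight zero, and it is more than $2\eta$ away from every eigenvalue within $3\eta$ of $\lambda_*$.

*Step 3: the Laplacian of $\Phi$.* The eigenvalues are algebraic functions of $z$. Outside a finite set, they can be labeled holomorphically near each point. Take such a point $z_0$, with labels chosen so that $\lambda_1(z_0)$ is a center. Put
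$$x_j=(\lambda_j-\lambda_1)/\eta,\qquad \mathcal I=\{j:|x_j(z_0)|\le5\}.$$
Near $z_0$ we have $\Phi=\lambda_1+\eta\,\Theta(x)$, and only the coordinates in $\mathcal I$ matter.

Differentiate $\Theta$ at $x(z_0)$ in a direction $\xi$ with $\max_{j\in\mathcal I}|\xi_j|\le1$. The numerator and denominator have first derivatives bounded by $Ck^2$ and second derivatives bounded by $Ck^3$. The denominator is at least $1$, and $|\Theta|\le3$. The quotient rule gives $|D^2\Theta[\xi,\xi]|\le Ck^4$. Since $x$ and $\lambda_1$ are holomorphic,
$$|\Delta\Phi|=\eta\,\big|D^2\Theta[x',x']+D^2\Theta[ix',ix']\big|\le Ck^4\eta\max_{j\in\mathcal I}|x_j'|^2$$
at $z_0$.

Now define the continuous function
$$V=\sum_{i,j}\log\big(1+|\lambda_i-\lambda_j|^2/\eta^2\big).$$
For holomorphic $g$,
$$\Delta\log(1+|g|^2)=\frac{4|g'|^2}{(1+|g|^2)^2}\ge0.$$
Keeping only the terms $g=x_j$ with $j\in\mathcal I$ gives $|\Delta\Phi|\le K\eta\,\Delta V$, where $K=Ck^4$.

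For every complex $\zeta$ with $|\zeta|=1$, the function $K\eta V+\operatorname{Re}(\zeta\Phi)$ is therefore subharmonic outside a finite set. It is continuous, so it is subharmonic on the whole disc, because finite sets are removable [15, Theorem 3.6.1]. It vanishes at $0$, so its average over the circle is nonnegative. Choosing $\zeta$ suitably, we obtain
$$\Big|\int\Phi\Big|\le K\eta\int V\le Ck^6\eta\log(1+\eta^{-2})\le Ck^6\eta^{2/3}.$$
Finally, (10) and (11) give $|\gamma-\Phi|\le5\eta$ on the circle. ∎

#### 3.1.4 Proof of the strict-saddle estimate

*Proof of Theorem 3.* Fix $a,b\in\{1,\dots,m\}$ and an integer $n$ with $|n|\le2d$. Define a $k\times k$ matrix function $A$ and a scalar function $\gamma$ by
$$(Ay)^T=-\tfrac12z^{-n}\,e_a^TX_+(\theta)[e_by^T]\quad(y\in\mathbb R^k),\qquad\gamma=z^{-n}\Gamma_{ab}(\theta).$$
All modes of $X_+$ exceed $2d$. Hence $A$ is a polynomial in $z$ with $A(0)=0$.

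By (6), $|(A-\gamma I)N|\lesssim\sqrt\epsilon\,|N|$ on the inactive space. The same bound holds on its complexification, which has dimension $k-m$. Thus $\sigma_{m+1}(A-\gamma I)\lesssim\sqrt\epsilon$ on the circle.

After dividing $A$ and $\gamma$ by $(\kappa kd)^C$, Lemma 6 applies with $\delta=\sqrt\epsilon$. It gives
$$|\widehat\Gamma_{ab}(n)|\lesssim\epsilon^{\alpha/3}\qquad(|n|\le2d).$$
By Lemma 5,
$$\big|\widehat G(n)-\widehat\Gamma(n)-\overline{\widehat\Gamma(-n)}\big|\lesssim\epsilon.$$
Since $G$ has degree at most $2d$, Parseval's identity gives $\|G\|\lesssim\epsilon^{\alpha/3}$. The second claim follows from the convexity inequality $\phi(Q)-\phi(Q')\le\langle G,Q-Q'\rangle$. ∎

### 3.2 Exponentially Flat Critical Points up to Width $2m$

By (F2), every width $k\ge m+1$ represents all of $\mathcal S_+$. We now show that Theorem 3 fails at each such width below $2m+1$, even for the plain $L^2$ loss.

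**Theorem 7.** *There are absolute constants $c,d_0>0$ with the following property. Let $m+1\le k\le2m$ and $d\ge d_0$. Then there exist $Q_\star\in\mathcal S$ and $L\in\mathcal T_d^{m\times k}$ such that, for $\phi(Q)=\frac12\|Q-Q_\star\|^2$:*

*(i) for every $\theta$, both $Q_\star(\theta)$ and $L(\theta)L(\theta)^T$ have eigenvalues in $[1/2,2]$, and $L$ is $2$-regular;*

*(ii) $\min f=0$, whereas $f(L)\ge c$;*

*(iii) $\nabla f(L)=0$ and $\lambda_{\min}(\nabla^2f(L))\ge-e^{-cd}$.*

*Consequently, for fixed $m$ and $k$ in this range, no bound $\|\nabla\phi(LL^T)\|\le\operatorname{poly}(d)\,\epsilon^a$ with fixed $a>0$ holds at all $2$-regular $\epsilon$-critical points.*

The construction uses a $2\times2$ trigonometric polynomial whose eigenvalues $\pm|2+z|$ have branch points when continued into the disc. Put $\ell=\lfloor d/10\rfloor$.

**Lemma 8.** *Let $m+1\le k\le2m$ and $d\ge d_0$. There exist $L_0\in\mathcal T_\ell^{m\times k}$ and a complex trigonometric polynomial $g$, with all modes within $\ell$ of $-2d-2$, such that*
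$$\max_\theta\|L_0L_0^T-I\|_{\rm op}\le\tfrac14,\qquad\sum_n|\widehat g(n)|\le C,\qquad|\widehat g(-2d)|\ge\tfrac1{20}.$$
*Moreover, every row $h$ of $k$ complex trigonometric polynomials of degree at most $d$ satisfies*
$$\Big|\int g\,hh^T\Big|\le8\,\big\|P_{>d-2\ell}(hL_0^T)\big\|^2+e^{-cd}\|h\|^2.\tag{12}$$

*Proof.* Let $\rho=|2+z|$, $\psi=\frac12\arg(2+z)$ and $u=(\cos\psi,\sin\psi)$. These functions are periodic and real analytic in $\theta$, and
$$2\rho\,u^Tu=\rho I_2+U,\qquad U=\begin{pmatrix}2+\cos\theta&\sin\theta\\ \sin\theta&-2-\cos\theta\end{pmatrix}.\tag{13}$$
Their Fourier coefficients decay exponentially. Thus $\tilde\rho=P_\ell\rho$ and $\tilde u=P_\ell u$ approximate $\rho$ and $u$ uniformly within $Ce^{-cd}$.

Define
$$L_0=\operatorname{blockdiag}(\underbrace{\tilde u,\dots,\tilde u}_{k-m},\,I_{2m-k}),\qquad g=z^{-2d-2}\tilde\rho.$$
The matrix $L_0$ has $m$ rows and $k$ columns. For $d_0$ large, the first two bounds hold, and $|\tilde\rho|\le4$.

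For the third bound, write $\rho=2(1+z/2)^{1/2}(1+z^{-1}/2)^{1/2}$. Then
$$\widehat g(-2d)=\widehat\rho(2)=2\sum_{j\ge0}b_jb_{j+2},\qquad b_j=\binom{1/2}{j}2^{-j}.$$
Here $b_0b_2=-1/32$, and $|b_jb_{j+2}|\le4^{-j}/128$ for $j\ge1$. Hence $|\widehat\rho(2)|\ge2(1/32-1/384)>1/20$.

Let $T=\operatorname{blockdiag}(2I_{k-m},I_{2m-k})$. By (13),
$$\tilde\rho\,L_0^TTL_0=\tilde\rho I_k+\operatorname{blockdiag}(U,\dots,U,0)+E,\qquad\max_\theta\|E\|_{\rm op}\le e^{-cd}.$$
Multiply by $z^{-2d-2}h$ on the left and by $h^T$ on the right, and integrate. The term containing $U$ vanishes, because $U$ has degree one and $h$ has degree at most $d$. With $y=hL_0^T$, we obtain
$$\Big|\int g\,hh^T\Big|\le\Big|\int g\,yTy^T\Big|+e^{-cd}\|h\|^2.$$

All modes of $y$ are at most $d+\ell$. A pair of modes contributes to the last integral only if their sum is at least $2d+2-\ell$. Both must then exceed $d-2\ell$. We may therefore replace $y$ by $P_{>d-2\ell}y$ in that integral. Since $|g|\le4$ and $\|T\|_{\rm op}\le2$, this proves (12). ∎

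*Proof of Theorem 7.* We first choose a vector $w\in\mathbb C^m$ and a factor $L$ of degree at most $4\ell$ such that, for every $H\in\mathcal T_d^{m\times k}$,
$$\|y_+\|\le\|JH\|,\qquad\text{where }h=w^TH,\quad y=hL_0^T,\quad y_+=P_{>d-2\ell}\,y.\tag{14}$$

If $m=1$, take $w=1$ and $L=L_0$. Then $JH=2y$, and (14) holds.

If $m\ge2$, take $w=e_1+ie_2$ and $L=RL_0$, where
$$R=\tfrac12z^{-3\ell}\,\overline ww^T+\tfrac12z^{3\ell}\,w\overline w^T+\sum_{a\ge3}e_ae_a^T.$$
This is a real rotation of the first two coordinates, and $w^TR=z^{-3\ell}w^T$. Therefore
$$w^T(JH)R=y+z^{-3\ell}w^TL_0H^TR.$$
Expand $R$ in the last term. The summand containing $z^{3\ell}$ contributes $\frac12(yw)\overline w^T$. The other summands contribute only modes at most $d+\ell-3\ell=d-2\ell$. Thus
$$P_{>d-2\ell}\big(w^T(JH)R\big)=y_+\big(I+\tfrac12w\overline w^T\big).$$
The matrix on the right is Hermitian with eigenvalues at least $1$. Also, $|w^TZ|\le|Z|$ for every real matrix $Z$. This proves (14). In both cases, $\|h\|\le\|H\|$.

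Now define
$$G_0=P_{2d}\operatorname{Re}(g\,ww^T)\in\mathcal S,\qquad Q_\star=LL^T-c_0G_0.$$
By Lemma 8, $\|G_0\|_\infty\le C$. Choose the absolute constant $0<c_0\le1/16$ so that $c_0\|G_0\|_\infty\le1/4$. Since $G=c_0G_0$ and $\nabla^2\phi=I$, part (i) follows.

The coefficient of $G_0$ at mode $-2d$ is $\frac12\widehat g(-2d)ww^T$. Hence $\|G_0\|\ge1/40$, and $f(L)=\frac12c_0^2\|G_0\|^2$ is bounded below by an absolute constant. By (F2), $\min f=0$. This proves (ii).

For every $Z\in\mathcal S$ we have $\langle G_0,Z\rangle=\operatorname{Re}\int g\,w^TZw$. Consequently,
$$Df(L)[H]=2c_0\operatorname{Re}\int g\,(w^TL)h^T=0,$$
because the modes of $(w^TL)h^T$ are at most $d+4\ell<2d+2-\ell$. Finally, (2), (12) and (14) give
$$D^2f(L)[H,H]=2c_0\operatorname{Re}\int g\,hh^T+\|JH\|^2\ge(1-16c_0)\|JH\|^2-e^{-cd}\|H\|^2.$$
This proves (iii). ∎

## 4 Algorithmic Consequences

Theorem 3 requires $LL^T$ to be uniformly positive definite. We give two ways to maintain this condition. Both allow the optimal solution to lie on the boundary of $\mathcal S_+$.

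By *local search* we mean the following standard method [18]. If $\|\nabla f\|>\epsilon$, move along the normalized negative gradient. Otherwise, if the Hessian has an eigenvalue below $-\epsilon$, move along a corresponding unit eigenvector, with the sign that makes the directional derivative nonpositive. If neither case applies, stop. We count steps, with derivatives evaluated exactly.

Suppose that $f\ge0$ and $\epsilon\le1$. Suppose also that the second and third derivatives of $f$ have norm at most $\Lambda\ge1$ within distance $1/\Lambda$ of the initial sublevel set. By Taylor's theorem, a step of length $\epsilon/\Lambda$ decreases $f$ by at least $\epsilon^3/(3\Lambda^2)$. The method therefore reaches an $\epsilon$-critical point in at most
$$3\Lambda^2f(L_{\rm init})\,\epsilon^{-3}\tag{15}$$
steps.

**Theorem 9.** *Let $k\ge2m+1$, $\alpha=1-2m/k$ and $0<\xi<1$. Put $\epsilon=(\xi/(kd))^{C_0/\alpha}$ for a sufficiently large absolute constant $C_0$. Each of the following procedures starts at $L=[\,I_m\ \ 0\,]$ and takes at most $(kd/\xi)^{C/\alpha}$ steps.*

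*(i) Let $\phi:\mathcal S\to[0,\infty)$ be convex and three times continuously differentiable. Assume that $\phi(I)\le1$ and that its second and third derivatives have norm at most $1$. Put*
$$\phi_\mu(Q)=\phi(Q)+\mu\int\operatorname{tr}(Q+Q^{-1}),\qquad\mu=\frac{\xi^2}{32m},$$
*on pointwise positive definite $Q$. Local search on $\phi_\mu(LL^T)$ returns $L$ with*
$$\phi(LL^T)\le\phi(Q')+\xi(1+\|Q'\|)\qquad\text{for all }Q'\in\mathcal S_+.$$

*(ii) Let $Q_\star\in\mathcal S_+$ satisfy $Q_\star(\theta)\preceq I$ for all $\theta$. Put $r=\xi/(2\sqrt{4d+1})$ and $q=\lceil2\sqrt m/r\rceil$. Let $Q_0,\dots,Q_q$ be equally spaced from $I$ to $(1-\xi)Q_\star+\xi I$. Running local search successively on $\frac12\|LL^T-Q_j\|^2$ returns $L$ with*
$$\max_\theta\|L(\theta)L(\theta)^T-Q_\star(\theta)\|_{\rm op}\le2\xi.$$

*Proof.* In this proof, "polynomial" means at most $(kd/\xi)^C$, with $C$ independent of $C_0$.

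(i) The initial value is at most $2$. On the sublevel set $\{\phi_\mu(LL^T)\le2\}$, both $\int\operatorname{tr}Q$ and $\int\operatorname{tr}Q^{-1}$ are at most $2/\mu$. By (1), $\|L\|_\infty$ and $\|L'\|_\infty$ are at most
$$K=d\sqrt{2(2d+1)/\mu}.$$
Let $s=\min_\theta\sigma_m(L(\theta))$. Then $\sigma_m(L(\theta))\le2s$ on an arc of normalized length $s/(\pi K)$. Hence
$$\frac2\mu\ge\frac{s}{\pi K}\cdot\frac1{4s^2},\qquad\text{so}\qquad s\ge\frac{\mu}{8\pi K}.$$
Also $\|\nabla\phi\|^2\le2\phi\le4$ on this set, since $\phi$ is nonnegative and $1$-smooth.

Every point of the sublevel set is therefore $\kappa$-regular for $\phi_\mu$, with $\kappa$ polynomial. By (1), a perturbation of norm at most $s/(2\sqrt{2d+1})$ keeps $\sigma_m\ge s/2$. Thus $\Lambda$ can be taken polynomial, and (15) gives the number of steps.

At the output, Theorem 3 and the choice of $C_0$ give
$$\|\nabla\phi_\mu(Q)\|\,(\|Q\|+\sqrt m)\le\xi/2.$$
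Given $Q'\in\mathcal S_+$, put $Q''=(1-\xi/4)Q'+(\xi/4)I$. Convexity gives $\phi(Q'')\le\phi(Q')+\xi/4$. The barrier term at $Q''$ is at most
$$\mu\big(\sqrt m\,\|Q'\|+m+4m/\xi\big)\le\tfrac\xi4(1+\|Q'\|).$$
Since $\phi_\mu$ is convex,
$$\phi(Q)\le\phi_\mu(Q)\le\phi_\mu(Q'')+\|\nabla\phi_\mu(Q)\|\,\|Q-Q''\|\le\phi(Q')+\xi(1+\|Q'\|).$$

(ii) We show by induction that $\|LL^T-Q_j\|\le r/2$ after stage $j$. This holds for $j=0$.

Consecutive targets differ by at most $\sqrt m/q\le r/2$. Hence $\|LL^T-Q_{j+1}\|\le r$ on the initial sublevel set of stage $j+1$. By (1), $\|LL^T-Q_{j+1}\|_\infty\le\xi/2$ there. Since $\xi I\preceq Q_{j+1}\preceq I$, all points of this set are $(2/\xi)$-regular, and $\Lambda$ is polynomial.

For this loss, $\nabla\phi(LL^T)=LL^T-Q_{j+1}$. Theorem 3 and the choice of $C_0$ therefore restore the bound $r/2$ at the end of the stage. Summing (15) over the $q$ stages gives the number of steps. The final estimate follows from $\|Q_q(\theta)-Q_\star(\theta)\|_{\rm op}\le\xi$. ∎

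At $k=4m$ we have $\alpha=1/2$, so both bounds are polynomial in $m$, $d$ and $1/\xi$. The factor then has $O(m^2d)$ parameters, the same order as the function being learned.

## 5 Conclusion

We determined the width at which sum-of-squares models in one periodic variable satisfy a polynomial strict-saddle estimate at uniformly positive definite points. Width $m+1$ represents every positive semidefinite model, but the estimate begins only at width $2m+1$, where the inactive directions of each slice outnumber the active ones. For scalar models, two squares admit exponentially flat saddles, while three squares give polynomial guarantees for local search.

Two questions are not settled here. We do not know whether, for $m=1$, Theorem 3 has an analogue for the optimality gap without a lower bound on $LL^T$. In addition, Theorem 7 rules out guarantees based on approximate second-order criticality, but it does not rule out every efficient method at widths up to $2m$.
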